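\documentclass[10pt,a4paper]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\tb}{\tilde{\beta}}

\title{Estimation Error Bound and Grouping Effect of\\ Iterated Transfer Elastic Net under Arbitrary Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Transfer Elastic Net adjusts a source estimate to a target regression problem, and its $\ell_2$ penalty is meant to cope with correlated predictors.
We apply it repeatedly to its own output and prove an oracle inequality that holds for every covariance matrix, with no restricted eigenvalue condition.
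If the error of the source estimate is a sum of eigenvectors with $m_i$ non-zero entries and eigenvalues $\tau_i$, the squared prediction error is at most $n^{-1}\sum_i m_i/\tau_i$, up to logarithmic factors.
This rate is minimax, requires neither an eigengap nor knowledge of the covariance, and allows $m_i\gg n$.
In particular, an unknown block of equicorrelated predictors with a common coefficient costs about as much as one predictor.
The iteration is essential: least squares with any fixed convex penalty, even with an oracle multiplier, has worst-case error at least $n^{-1/2}$, up to logarithmic factors, when $\sum_i m_i/\tau_i$ is bounded.
\end{abstract}

\section{Introduction}

The Lasso \citep{tibshirani} tends to keep only a few members of a group of correlated predictors.
The Elastic Net was introduced to treat such a group as a unit \citep{zou}.
Its grouping effect bounds the difference between two estimates in terms of the correlation of their predictors, but says nothing about accuracy.
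If groups really were handled as units, then $s$ relevant groups would be learned at the rate $s/n$, up to logarithmic factors, however large they are.

The same question arises in transfer learning.
The Transfer Lasso of \citet{takada} penalizes the $\ell_1$ distance to a source estimate.
\citet{tomonakaki} added $\ell_2$ terms to deal with correlated biological features, and obtained the Transfer Elastic Net.
\citet{tomo} proved a grouping effect for this estimator, and an error bound under a generalized restricted eigenvalue condition.
That bound grows with the number of non-zero coefficients, so it does not show whether the estimator benefits from the groups.

We observe $y=X\beta^*+\varepsilon\in\R^n$, where $X\in\R^{n\times p}$, and we are given a source estimate $\tb\in\R^p$.
For $\lambda\ge0$ and $\alpha,\rho\in[0,1]$, the Transfer Elastic Net minimizes
\begin{align}
\label{eq:tenet}
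\frac1{2n}\|y-X\beta\|_2^2
+\lambda\alpha\{\rho\|\beta\|_1+(1-\rho)\|\beta\|_2^2\}
+\lambda(1-\alpha)\{\rho\|\beta-\tb\|_1+(1-\rho)\|\beta-\tb\|_2^2\}.
\end{align}
We use each fit as the source estimate of the next, on the same data.
Starting from $\hb^{0}=\tb$, let
\begin{align}
\label{eq:iter}
\hb^{t}:=\argmin_{\beta\in\R^p}\left\{\frac1{2n}\|y-X\beta\|_2^2+\mu\|\beta-\hb^{t-1}\|_1+\frac1{2\eta_t}\|\beta-\hb^{t-1}\|_2^2\right\},\qquad t=1,\ldots,T.
\end{align}
This is \eqref{eq:tenet} with $\alpha=0$, $\lambda\rho=\mu$ and $\lambda(1-\rho)=1/(2\eta_t)$.
The weight $\mu$ is fixed, and the $\ell_2$ weight is halved every $L$ steps:
\begin{align*}
L:=\lceil\log_2n\rceil,\qquad \eta_t:=2^{\lfloor(t-1)/L\rfloor}/p,\qquad T:=L(\lfloor\log_2(np)\rfloor+1).
\end{align*}
We call $\hb:=\hb^T$ the \emph{Iterated Transfer Elastic Net}.
It consists of $O(\log n\log(np))$ Elastic Net fits to residuals.
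The case $\tb=0$ is regression without a source problem.

Refitting residuals is the idea behind boosting \citep{buhlmannyu}, and \citet{kelner} apply it to the Lasso.
For $\mu=0$, \eqref{eq:iter} is nonstationary iterated Tikhonov regularization \citep{hanke}.
For $\mu>0$, it is an implicit gradient step with a soft-thresholded gradient.
Its closest relatives are therefore threshold gradient descent \citep{friedman} and elastic gradient descent \citep{allerbo}, for which we know of no comparable risk bound.
Other methods exploit correlation by first clustering the predictors \citep{buhlmann} or by extracting components from screened predictors \citep{bair}, and their analyses need this first step to succeed.
Optimal estimation of sparse principal subspaces likewise depends on an eigengap \citep{vu}.
The Lasso has fast rates without restricted eigenvalues when all predictors lie very close to the span of a few \citep{dalalyan}, which excludes large groups with a fixed correlation such as $1/2$.

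In this study, we prove an oracle inequality for $\hb$ under an arbitrary unknown covariance.
It gives the minimax rate, up to logarithmic factors, for regression on sparse principal components of that covariance, although no component is estimated.
We then show that no fixed convex penalty attains this rate in one fit.
Finally, we answer the question above for blocks of equicorrelated predictors.
The iterated estimator learns them as units, whereas the Elastic Net can fail to do so for every choice of its tuning parameters.

\section{Estimation Error Bound}

Let $\Delta:=\tb-\beta^*$.
We regard $\tb$ as fixed, which amounts to conditioning on independent source data.
The letters $c,C$ denote positive universal constants whose values may change.
Throughout, $n,p\ge2$ and $n\ge\log(np)$.

\begin{assumption}[Sub-Gaussian errors]
\label{a:noise}
The errors $\varepsilon_i$ are i.i.d., independent of $X$, and satisfy $\mathrm E\exp(t\varepsilon_i)\le\exp(\sigma^2t^2/2)$ for all $t\in\R$.
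\end{assumption}

\begin{assumption}[Standardized Gaussian predictors]
\label{a:design}
The rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma)$, with $\Sigma_{jj}=1$ for all $j$.
\end{assumption}

The matrix $\Sigma$ is unknown and may be singular.
We write $\|v\|_\Sigma^2:=v^\top\Sigma v$, so that $\|\hb-\beta^*\|_\Sigma^2$ is the excess prediction error on a new observation.
Note that $\|v\|_\Sigma\le\|v\|_1$.
Let $\omega>0$ satisfy $\omega^2\ge\sigma^2+\|\Delta\|_\Sigma^2$.
We always take
\begin{align*}
\mu:=A\omega\sqrt{\frac{\log(np)}n},
\end{align*}
where $A\ge2$ is a sufficiently large universal constant.
Define
\begin{align*}
Q_t:=\prod_{k=1}^t(I+\eta_k\Sigma)^{-1},\qquad
N(b):=\sum_{j=1}^p\sum_{t=1}^T\eta_t\min\left\{1,\frac{|(\Sigma Q_tb)_j|}{\mu}\right\}.
\end{align*}
With the population loss and no $\ell_1$ penalty, the iteration would turn an initial error $b$ into $Q_tb$, with gradient $\Sigma Q_tb$.
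If $\eta_t$ is read as the duration of step $t$, then $N(b)$ measures the total time that the coordinates of this gradient spend above the noise level.

\begin{theorem}
\label{t:oracle}
Under Assumptions \ref{a:noise} and \ref{a:design}, with probability at least $1-C/n$,
\begin{align*}
\|\hb-\beta^*\|_\Sigma^2&\le C\min_{b\in\R^p}\left\{\|\Delta-b\|_\Sigma^2+\|Q_Tb\|_\Sigma^2+\mu^2N(b)\right\},\\
\|\hb-\beta^*\|_1&\le4\mu N(\Delta)+\|Q_T\Delta\|_1.
\end{align*}
\end{theorem}

The choice $b=0$ shows that the excess error of $\hb$ is at most a constant multiple of that of the source estimate.
The benefit of correlation appears in $N(b)$.
A group of $m$ correlated predictors contributes $m$ coordinates, but it is fitted about $m$ times faster than one predictor, and the two factors cancel.

\begin{remark}
Up to constants, the proof also applies when the algorithm uses a data-dependent weight in $[\mu,2\mu]$.
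For $\mathcal N(0,\sigma^2)$ errors, $\|y-X\tb\|_2^2/(\sigma^2+\|\Delta\|_\Sigma^2)$ has the $\chi^2_n$ distribution.
Hence $\omega^2$ may be replaced by $2\|y-X\tb\|_2^2/n$, and the algorithm then involves no unknown quantity.
\end{remark}

To make the bound explicit, let $\Pi_\tau$ be the orthogonal projection onto the eigenspace of $\Sigma$ with eigenvalue $\tau$.
We define the \emph{spectral sparsity} of $b$ by
\begin{align*}
s_\Sigma(b):=\sum_{j=1}^p\frac1{\tau_j(b)},\qquad \tau_j(b):=\min\{\tau:(\Pi_\tau b)_j\ne0\},
\end{align*}
with $\min\emptyset=\infty$ and $1/0=\infty$.
For $\Sigma=I$, this is the number $\|b\|_0$ of non-zero entries.
In general,
\begin{align}
\label{eq:eigen}
b=\sum_iv_i,\quad\Sigma v_i=\tau_iv_i,\quad\tau_i>0\qquad\Longrightarrow\qquad s_\Sigma(b)\le\sum_i\frac{\|v_i\|_0}{\tau_i}.
\end{align}
The supports of the $v_i$ may overlap and may have more than $n$ elements.
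Their eigenvalues need not be leading, simple or separated, and the rest of $\Sigma$ is unrestricted.

\begin{corollary}
\label{c:rate}
Under Assumptions \ref{a:noise} and \ref{a:design}, with probability at least $1-C/n$,
\begin{align*}
\|\hb-\beta^*\|_\Sigma^2\le C\inf_{b\in\R^p}\left\{\|\Delta-b\|_\Sigma^2+\omega^2\,\frac{s_\Sigma(b)\log n\log(np)}n\right\}.
\end{align*}
On the same event, $\|\hb-\beta^*\|_1\le13L\mu\,s_\Sigma(\Delta)$ if $s_\Sigma(\Delta)\le n$.
\end{corollary}

The standard lower bound for sparse regression \citep{rwy11} carries over to every group size.

\begin{proposition}
\label{p:minimax}
Let the errors be $\mathcal N(0,\sigma^2)$, let $\delta>0$, and let $m,s$ be positive integers with $p\ge4ms$.
There is a correlation matrix $\Sigma$, with groups of $m$ identical predictors, such that every $\tb$ and every estimator $\check\beta$ satisfy
\begin{align*}
\sup_{s_\Sigma(\Delta)\le s,\ \|\Delta\|_\Sigma\le\delta}
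P\left(\|\check\beta-\beta^*\|_\Sigma^2\ge c\min\left\{\delta^2,\frac{\sigma^2s\log(p/(ms))}n\right\}\right)\ge c.
\end{align*}
\end{proposition}

For $\delta\le\sigma$ and $\omega^2=2\sigma^2$, Corollary \ref{c:rate} gives the upper bound $C\min\{\delta^2,\sigma^2s\log n\log(np)/n\}$ for all $\Sigma$.
Thus $\hb$ is minimax over all pairs $(\Sigma,\Delta)$ with $s_\Sigma(\Delta)\le s$ and $\|\Delta\|_\Sigma\le\delta$, up to logarithmic factors, without knowing $s$ or $\delta$.
The gap is one factor $\log n$ when $\log(p/s)$ is of order $\log(np)$.

We next compare $\hb$ with estimators that use one fit.
For a convex function $\Psi:\R^p\to\R$, let
\begin{align*}
\mathcal P_\Psi:=\{\beta:\ \|y-X\beta\|_2\le\|y-X\beta'\|_2\ \text{ whenever }\ \Psi(\beta')\le\Psi(\beta)\}.
\end{align*}
This set contains all least squares estimates with penalty $\lambda\Psi$, for all $\lambda\ge0$, and all those with a constraint on $\Psi$.
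The function $\Psi$ may depend on $n$, $p$ and $\tb$, and it need not be separable or symmetric.

\begin{theorem}
\label{t:barrier}
Let the errors be $\mathcal N(0,1)$, let $n$ exceed a universal constant, and let $p\ge2\sqrt n$.
For every $\tb$ and every convex $\Psi$, there are a correlation matrix $\Sigma$ and a vector $\beta^*$ with $s_\Sigma(\Delta)\le16$ and $\|\Delta\|_\Sigma\le1$ such that, with probability at least $0.9$,
\begin{align*}
\inf_{\beta\in\mathcal P_\Psi}\|\beta-\beta^*\|_\Sigma^2\ge\frac c{\sqrt n\,\log^4n}.
\end{align*}
\end{theorem}

On the same problem, $\hb$ has error $O(\log n\log(np)/n)$.
The exponent $1/2$ is sharp: \eqref{eq:cs} below gives $\|\Delta\|_1\le s_\Sigma(\Delta)\|\Delta\|_\Sigma\le16$, so the usual slow rate of the Lasso applies to $\Psi(\beta)=\|\beta-\tb\|_1$.

The closest earlier lower bound is that of \citet{zwj}.
They prove the rate $n^{-1/2}$ for separable penalties and sparse vectors on an ill-conditioned design, and their penalty may depend on the design.
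\citet{pathak} prove polynomial suboptimality of the Lasso with oracle tuning.
In Theorem \ref{t:barrier}, only the multiplier may depend on the data, but all convex penalties are covered.
Small eigenvalues are not the cause: if $n$ is a power of four and $p=2\sqrt n$, our construction has $\Sigma\succeq I/2$.

Theorem \ref{t:oracle} is also useful when the eigenvectors are not sparse.
Lemma \ref{l:time} shows that small entries of the eigenvectors contribute to $N(b)$ only through their $\ell_1$ norm.
The next proposition treats local correlation, where the eigenvectors can be fully dense.

\begin{proposition}
\label{p:local}
Under Assumptions \ref{a:noise} and \ref{a:design}, suppose that $\Delta$ is spanned by eigenvectors with eigenvalues in $[\theta,\kappa\theta]$, where $\theta>0$ and $\kappa\ge1$.
Join $j$ and $k$ by an edge if $\Sigma_{jk}\ne0$, and let $J$ consist of the indices within distance $\lceil2\kappa\log(np)\rceil$ of the support of $\Delta$.
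Then $\|\hb-\beta^*\|_\Sigma^2\le CL\mu^2|J|/\theta$ with probability at least $1-C/n$.
\end{proposition}

For example, let $\Sigma=r\,\Phi\otimes\mathbf 1_m\mathbf 1_m^\top+(1-r)I$ with $0<r\le1$, where the correlation matrix $\Phi$ has bounded bandwidth and bounded condition number.
Suppose that $\Delta$ is constant on each of $s$ of these mutually correlated groups and zero elsewhere.
Then we can take $|J|/\theta=O(s\log(np)/r)$ for every $m$.
We do not claim, however, that $N(b)$ is small for every sparse $b$ under a restricted eigenvalue condition.
Our bounds therefore complement those based on that condition.

\section{Grouping Effect}

Suppose that $\Sigma$ is block diagonal for an unknown partition into groups $G_g$ of sizes $m_g$.
The blocks $\Sigma_g$ are arbitrary.
Let $\Delta_g^{<\theta}$ be the projection of the subvector $\Delta_{G_g}$ onto the eigenspaces of $\Sigma_g$ with eigenvalues below $\theta$.

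\begin{theorem}
\label{t:group}
Under Assumptions \ref{a:noise} and \ref{a:design}, the following statements hold with probability at least $1-C/n$.
\begin{itemize}
\item[i.] Without any condition on $\Delta$,
\begin{align*}
\|\hb-\beta^*\|_\Sigma^2\le C\sum_g\inf_{0<\theta\le\infty}\left\{\|\Delta_g^{<\theta}\|_{\Sigma_g}^2+L\mu^2\frac{m_g}\theta\right\}.
\end{align*}
\item[ii.] Suppose that $\Delta$ vanishes outside $s$ groups, and that on each of these it is constant and the predictors have a common correlation of at least $r\in(0,1]$. Groups of size one are allowed. If $s/r\le n$, then $\|\hb-\beta^*\|_\Sigma^2\le CL\mu^2s/r$ and
\begin{align*}
\sum_g\frac1{m_g}\sum_{j,k\in G_g}\left|(\hb_j-\hb_k)-(\tb_j-\tb_k)\right|\le\frac{26L\mu s}r.
\end{align*}
\end{itemize}
\end{theorem}

Part i is the bias and variance bound of an oracle that knows the groups and runs principal component regression in each with its own cutoff.
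The number of retained components is bounded by $m_g/\theta$, and each is charged $L\mu^2$.
Part ii says that each group costs as much as $1/r$ predictors.
The grouping inequality in Theorem 6 of \citet{tomo} makes no assumption on $\beta^*$, but it has sign conditions on the estimates and is informative mainly for correlations near one.
Part ii uses the group structure of $\Delta$ instead, and applies at any fixed positive correlation.

A single fit lacks this property, even if all three tuning parameters are chosen with knowledge of $\beta^*$.

\begin{proposition}
\label{p:enet}
Let $m=\lceil\sqrt n\rceil$, $p=m+1$ and $\tb=0$, and let the errors be $\mathcal N(0,1)$.
Suppose that the first $m$ predictors have common correlation $1/2$ and coefficients $1/(2m)$, and that the last is independent of them and has coefficient $1/2$.
With probability tending to one, every minimizer $\beta$ of \eqref{eq:tenet}, for every $(\lambda,\alpha,\rho)$, satisfies $\|\beta-\beta^*\|_\Sigma^2\ge1/(400m)$.
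\end{proposition}

Here the best Elastic Net has the same rate $n^{-1/2}$ as ordinary least squares, while $\hb$ has error $O(\log^2n/n)$.
The large group needs a strong $\ell_2$ penalty, and the single predictor cannot tolerate one.
The iteration fits the group while this penalty is strong, and the $\ell_1$ transfer term then protects that fit from the noise.

Now suppose that the source estimate is itself computed by \eqref{eq:iter}, started at zero, from an independent sample of size $n'$ that satisfies our assumptions.
Mark the quantities of the source problem by primes, and suppose that its coefficient vector satisfies $s':=s_{\Sigma'}(\beta')\le n'$.
The $\ell_1$ bound of Corollary \ref{c:rate} gives $\|\tb-\beta'\|_\Sigma\le13L'\mu's'$ for every correlation matrix $\Sigma$.
Applying the corollary to the target problem with $b=\beta'-\beta^*$, we obtain
\begin{align*}
\|\hb-\beta^*\|_\Sigma^2\le C\left\{(L'\mu's')^2+L\mu^2s_\Sigma(\beta'-\beta^*)\right\}
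\end{align*}
with probability at least $1-C/n-C/n'$.
No relation between $\Sigma'$ and $\Sigma$ is needed, so the transfer succeeds even if the source groups are uncorrelated in the target population.

\begin{remark}
Both transfer penalties are needed.
Without the $\ell_2$ term, \eqref{eq:iter} is stationary after its first step, so Theorem \ref{t:barrier} applies to it.
Without the $\ell_1$ term, $\hb-\tb$ lies in the row space of $X$, and for $\Sigma=I$ the mean squared error is at least $(1-n/p)\|\Delta\|_2^2$.
\end{remark}

\renewcommand{\thesection}{Appendix \Alph{section}}
\setcounter{section}{0}

\section{Proof of Theorem \ref{t:oracle}}

We begin with a deterministic comparison between the iteration and any path whose velocity is close to its own negative gradient.

\begin{lemma}
\label{l:track}
Let $z\in\R^n$ and $a^1,\ldots,a^T\in\R^p$, and put $\gamma^t:=\tb+\sum_{k\le t}\eta_ka^k$.
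Suppose that $\zeta^t:=X^\top(z-X\gamma^t)/n-a^t$ satisfies $\|\zeta^t\|_\infty\le\mu/2$ for $1\le t\le T$.
Then $u:=\hb-\gamma^T$ satisfies
\begin{align*}
\frac1n\|Xu\|_2^2\le4B,\qquad\|u\|_1\le\frac B\mu,\qquad\text{where}\quad
B:=\frac1n\|y-z\|_2^2+4\mu\sum_{t,j}\eta_t\min\{|a^t_j|,\mu\}.
\end{align*}
\end{lemma}

\begin{proof}
Put $v^t:=(\hb^t-\hb^{t-1})/\eta_t$, $d^t:=v^t-a^t$ and $w^t:=(y-X\hb^t)-(z-X\gamma^t)$.
The optimality condition for \eqref{eq:iter} is $X^\top(y-X\hb^t)/n=v^t+\mu\xi^t$, where $\xi^t$ is a subgradient of $\|\cdot\|_1$ at $v^t$.
Hence
\begin{align*}
h^t:=X^\top w^t/n=d^t+\mu\xi^t-\zeta^t.
\end{align*}
Since $w^{t-1}=w^t+\eta_tXd^t$, we have
\begin{align}
\label{eq:energy}
\frac1n\|w^{t-1}\|_2^2\ge\frac1n\|w^t\|_2^2+2\eta_t\sum_jh_j^td_j^t.
\end{align}
Fix $t$ and $j$, and drop these indices.
We have $(\mu\xi-\zeta)v\ge\mu|v|/2$ and $|\mu\xi-\zeta|\le3\mu/2$.
Together with $|v|\ge|d|-|a|$, this gives the two bounds
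\begin{align*}
hd&=d^2+(\mu\xi-\zeta)(v-a)\ge\frac\mu2|v|-\frac{3\mu}2|a|\ge\frac\mu2|d|-2\mu|a|,\\
hd&\ge d^2-\frac{3\mu}2|d|\ge\frac\mu2|d|-\mu^2.
\end{align*}
Therefore $2hd\ge\mu|d|-4\mu\min\{|a|,\mu\}$.
Summing \eqref{eq:energy} over $t$ and using $w^0=y-z$, we obtain
\begin{align*}
\frac1n\|w^T\|_2^2+\mu\sum_t\eta_t\|d^t\|_1\le B.
\end{align*}
The claims follow from $u=\sum_t\eta_td^t$ and $Xu=w^0-w^T$.
\end{proof}

We also use the following result, which places no condition on the eigenvalues of $\Sigma$.

\begin{theorem}[Theorem 1 of \citet{rwy10}]
\label{t:rwy}
Under Assumption \ref{a:design}, with probability at least $1-C\exp(-cn)$,
\begin{align*}
\frac{\|Xv\|_2}{\sqrt n}\ge\frac14\|v\|_\Sigma-9\sqrt{\frac{\log p}n}\,\|v\|_1\qquad\text{for all }v\in\R^p.
\end{align*}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:oracle}]
Let $\mathcal E(b)$ be the expression in braces.
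It depends only on the projection of $b$ onto the range of $\Sigma$, where it is continuous and coercive.
Fix a minimizer $b$, which is not random.
Since $\mathcal E(b)\le\mathcal E(0)\le\omega^2$, we have $\|Q_tb\|_\Sigma\le\|b\|_\Sigma\le2\omega$.

We apply Lemma \ref{l:track} with $a^t=-\Sigma Q_tb$ and $z=X(\tb-b)+\varepsilon$.
From $Q_0=I$ and $Q_{t-1}-Q_t=\eta_t\Sigma Q_t$, we get $\gamma^t=\tb-b+Q_tb$.
Writing $X_i^\top$ for the $i$th row of $X$, we find
\begin{align*}
\zeta_j^t=\frac1n\sum_{i=1}^nX_{ij}(\varepsilon_i-X_i^\top Q_tb)+(\Sigma Q_tb)_j.
\end{align*}
This is a centered average of i.i.d.\ products of sub-Gaussian variables, each with sub-exponential norm at most $C\omega$.
Bernstein's inequality \citep[Lemma 2.7.7 and Theorem 2.8.1]{vershynin} and $n\ge\log(np)$ give
\begin{align*}
P(|\zeta_j^t|>\mu/2)\le2\exp\left(-cn\min\{\mu^2/\omega^2,\mu/\omega\}\right)\le2(np)^{-cA}.
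\end{align*}
There are at most $(np)^3$ pairs $(t,j)$.
For large $A$, the hypothesis of the lemma therefore holds with probability at least $1-1/n$.

Next, $y-z=-X(\Delta-b)$, so $\|y-z\|_2^2/n\le2\|\Delta-b\|_\Sigma^2$ with probability at least $1-\exp(-cn)$.
Then $B\le4\mathcal E(b)\le4\omega^2$.
Theorem \ref{t:rwy} and the lemma yield
\begin{align*}
\|u\|_\Sigma\le8\sqrt B+36\sqrt{\frac{\log p}n}\,\frac B\mu\le8\sqrt B+\frac{18B}\omega\le44\sqrt B.
\end{align*}
The first claim follows from $\hb-\beta^*=u+(\Delta-b)+Q_Tb$.
For the second, repeat the argument with $b=\Delta$.
In that case $z=y$ and $\|u\|_1\le B/\mu=4\mu N(\Delta)$.
\end{proof}

\section{Proofs of Corollary \ref{c:rate} and Proposition \ref{p:local}}

Write $q_t(\tau):=\prod_{k\le t}(1+\eta_k\tau)^{-1}$, and let $N_j(b)$ be the contribution of coordinate $j$ to $N(b)$.
Let $e_j$ be the $j$th unit vector.
Since $(\Pi_\tau b)_j=(\Pi_\tau e_j)^\top\Pi_\tau b$, the Cauchy--Schwarz inequality gives
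\begin{align}
\label{eq:cs}
\sum_\tau\tau|(\Pi_\tau b)_j|\le\|e_j\|_\Sigma\|b\|_\Sigma=\|b\|_\Sigma.
\end{align}

\begin{lemma}
\label{l:time}
We have $q_T(\tau)\le n^{-1/2}$ for $\tau\ge1/n$.
If $\|b\|_\Sigma\le\mu\sqrt n$, then for every $j$ and $\theta\in[1/n,\infty]$,
\begin{align*}
N_j(b)\le\frac{3L}\theta+\frac1\mu\sum_{\tau<\theta}|(\Pi_\tau b)_j|,\qquad
|(Q_Tb)_j|\le\frac\mu\theta+\sum_{\tau<\theta}|(\Pi_\tau b)_j|.
\end{align*}
\end{lemma}

\begin{proof}
If $\theta\le p$, put $k=\lfloor\log_2(p/\theta)\rfloor$ and $t_0=L(k+1)\le T$.
Then $\sum_{t\le t_0}\eta_t\le2L/\theta$.
The last $L$ of these steps have $\eta_t\theta>1/2$, so $q_{t_0}(\tau)\le(2/3)^L\le n^{-1/2}$ for $\tau\ge\theta$.
The case $\theta=1/n$ proves the first claim.
If $\theta>p$, there is no eigenvalue $\tau\ge\theta$, and we put $t_0=0$.
In both cases, \eqref{eq:cs} gives
\begin{align*}
S:=\sum_\tau q_{t_0}(\tau)|(\Pi_\tau b)_j|\le\frac\mu\theta+\sum_{\tau<\theta}|(\Pi_\tau b)_j|.
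\end{align*}
Since $q_T\le q_{t_0}$, we have $|(Q_Tb)_j|\le S$.
The identity $\eta_t\tau q_t(\tau)=q_{t-1}(\tau)-q_t(\tau)$ gives $\sum_{t>t_0}\eta_t|(\Sigma Q_tb)_j|\le S$.
Hence $N_j(b)\le2L/\theta+S/\mu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rate}]
We show that $\min\mathcal E\le4\{\|\Delta-b\|_\Sigma^2+L\mu^2s_\Sigma(b)\}$ for every $b$.
Since $\mathcal E(0)=\|\Delta\|_\Sigma^2\le\omega^2$, we may assume that $b\ne0$ and that the expression in braces is at most $\omega^2$.
Then $\|b\|_\Sigma\le2\omega\le\mu\sqrt n$ and $s_\Sigma(b)\le n$, so $\tau_j(b)\ge1/n$ for all $j$.
Lemma \ref{l:time}, with $\theta=\tau_j(b)$ for coordinate $j$, gives
\begin{align*}
N(b)\le3Ls_\Sigma(b),\qquad\|Q_Tb\|_1\le\mu s_\Sigma(b),\qquad\|Q_Tb\|_\Sigma^2\le\mu^2.
\end{align*}
If $v=\Pi_\tau b\ne0$, then $\tau\|v\|_2^2=\|v\|_\Sigma^2\le\|v\|_1^2\le\|v\|_0\|v\|_2^2$.
Thus $s_\Sigma(b)\ge\|v\|_0/\tau\ge1$, and the required inequality follows.
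The displayed bounds also hold for $b=\Delta$ when $s_\Sigma(\Delta)\le n$, which proves the $\ell_1$ bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:local}]
We may assume $\Delta\ne0$.
Then $\theta\|\Delta\|_2^2\le\|\Delta\|_1^2\le|J|\|\Delta\|_2^2$, so $|J|/\theta\ge1$.
If $\theta<1/n$, the claim follows from Theorem \ref{t:oracle} with $b=0$.
Otherwise Lemma \ref{l:time} gives $N_j(\Delta)\le3L/\theta$ for all $j$, and $\|Q_T\Delta\|_\Sigma^2\le\mu^2$.

Expanding each factor of $q_t$ in a geometric series gives $q_t(\tau)=\sum_{k\ge0}c_k(1-\tau/(\kappa\theta))^k$ on $[0,\kappa\theta]$, with $c_k\ge0$ and $\sum_kc_k=1$.
Let $D=\lceil2\kappa\log(np)\rceil$ and $j\notin J$.
The $j$th entry of $\Sigma(I-\Sigma/(\kappa\theta))^k\Delta$ vanishes for $k<D$.
Hence \eqref{eq:cs} gives
\begin{align*}
|(\Sigma Q_t\Delta)_j|\le(1-1/\kappa)^D\omega\le\omega/(np)^2.
\end{align*}
Since $\sum_t\eta_t\le2nL$ and $2\omega\le\mu\sqrt n$, we obtain $\sum_{j\notin J}N_j(\Delta)\le L$.
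Therefore $N(\Delta)\le4L|J|/\theta$, and we apply Theorem \ref{t:oracle} with $b=\Delta$.
\end{proof}

\section{Proof of Proposition \ref{p:minimax}}

\begin{proof}
Take $G=\lfloor p/m\rfloor\ge4s$ independent groups of $m$ identical predictors, and let any remaining predictors be independent.
There is a family $\mathcal F$ of subsets of $\{1,\ldots,G\}$ of size $s$, with pairwise symmetric differences of size at least $s/2$, such that $\log|\mathcal F|\ge cs\log(G/s)$ \citep[Lemma 4.10]{massart}.
Four disjoint subsets exist, so we may assume $|\mathcal F|\ge4$.

For $F\in\mathcal F$, let $\Delta_F$ equal $a/m$ on the groups in $F$ and zero elsewhere.
Then $s_\Sigma(\Delta_F)=s$ and $\|\Delta_F\|_\Sigma^2=sa^2$.
The squared distances $\|\Delta_F-\Delta_{F'}\|_\Sigma^2$ lie in $[sa^2/2,2sa^2]$, and the Kullback--Leibler divergences between the laws of $(X,y)$ are at most $nsa^2/\sigma^2$.
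Choose $sa^2=\min\{\delta^2,c\sigma^2s\log(G/s)/n\}$, with $c$ so small that these divergences are at most $\log(|\mathcal F|-1)/16$.
By Theorem 2.5 of \citet{tsybakov}, every estimator then has squared error at least $sa^2/8$ with probability at least $c$ under some $\Delta_F$.
\end{proof}

\section{Proof of Theorem \ref{t:barrier}}

We construct a finite family of problems.
If all of them had accurate estimates, then from each estimate we could pass to another with a larger value of $\Psi$, which is impossible.
This resembles the exclusion of cycles in revealed preference theory \citep{afriat}.
We first construct correlation matrices with a prescribed eigenvector.

\begin{lemma}
\label{l:cov}
Let $v\in\R^m$ be a unit vector with $\|v\|_\infty\le1/2$, and put $E=1/(2\|v\|_\infty^2)$.
There is a correlation matrix $\Sigma(v)$ for which $v$ is an eigenvector with eigenvalue in $[E/2,E]$, and whose eigenvalues on $v^\perp$ lie in $[1/2,1]$.
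If $\|v\|_\infty=1/2$, then $\Sigma(v)=I$.
\end{lemma}

\begin{proof}
Let $D$ be diagonal with $D_{jj}=(1-Ev_j^2)/(1-2v_j^2)$.
Since $E\ge2$ and $Ev_j^2\le1/2$, we have $D_{jj}\in[1/2,1]$.
Put $P=I-vv^\top$ and $\Sigma(v)=(E-v^\top Dv)vv^\top+PDP$.
Its $j$th diagonal entry is $Ev_j^2+D_{jj}(1-2v_j^2)=1$, and its eigenvalues are as claimed.
If $E=2$, then $D=I$ and $\Sigma(v)=I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:barrier}]
By translation, we may assume $\tb=0$.
Let $m=2^\ell$ satisfy $\sqrt n/2<m\le\sqrt n$, and put
\begin{align*}
H=200,\qquad M=H\ell(\ell-2),\qquad\varphi=\frac1{H\ell},\qquad r=\frac1{2\sqrt m},\qquad\delta=\frac r{HM}.
\end{align*}
Then $r\le\sqrt{m/n}\le2r$, $\varphi^2\le1/(HM)$ and $\delta^2\ge c/(\sqrt n\log^4n)$.

\emph{Step 1: The family of problems.}
For $k=m/2,m/4,\ldots,4$ in turn, consider the normalized vectors $(\mathbf 1_k,t\mathbf 1_k,0)\in\R^m$ as $t$ decreases from $1$ to $0$ in steps of $\varphi$.
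This gives $M$ steps, each of length at most $\varphi$.
Label the resulting unit vectors $f_{M-1},\ldots,f_{2M-1}$, and put $f_i=f_{M-1}=\mathbf 1_m/\sqrt m$ for $0\le i<M-1$.

A \emph{state} $(i,v,R)$ consists of an index $i\in\{0,\ldots,2M-1\}$, a unit vector $v$ and a radius $R$, subject to the following rules.
\begin{itemize}
\item If $i\ge M$, then $v=f_i$. If $i<M$, then $v$ is the normalization of $f_i+\varphi w/\sqrt m$ for some $w\in\{-1,1\}^m$.
\item $R$ is an integer multiple of $\delta$, and $|R-r|\le ir/(4M)$.
\end{itemize}
Every state satisfies $\|v-f_i\|_2\le2\varphi$, $\|v\|_\infty\le1/2$, $\|v\|_0\|v\|_\infty^2\le2$ and $r/2\le R\le3r/2$.

A \emph{configuration} is a pair of states $(i_k,v_k,R_k)$, $k=1,2$, with $|i_1-i_2|=M$.
It defines the problem
\begin{align*}
\beta^*=(R_1v_1,R_2v_2,0),\qquad\Sigma=\operatorname{diag}\left(\Sigma(v_1),\Sigma(v_2),\mathbf 1_{p-2m}\mathbf 1_{p-2m}^\top\right).
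\end{align*}
There are finitely many configurations.
By Lemma \ref{l:cov} and \eqref{eq:eigen}, each has $s_\Sigma(\Delta)\le16$ and $\|\Delta\|_\Sigma^2\le2(m/2)(3r/2)^2\le1$.

Put $P_k=I-v_kv_k^\top$ if $i_k\ne2M-1$.
If $i_k=2M-1$, then $\Sigma(v_k)=I$, and we put $P_k=I$.
In both cases,
\begin{align}
\label{eq:P}
\Sigma(v_k)\succeq I/2,\qquad P_k/2\preceq P_k\Sigma(v_k)P_k\preceq P_k.
\end{align}
The projection $P=\operatorname{diag}(P_1,P_2,I)$ commutes with $\Sigma$.
Let $i_k'=i_k+1$ modulo $2M$.
Exactly one block has $i_k'<M$; for notational convenience we call it block 1.
Below, a subscript $k$ on a vector in $\R^p$ denotes its $k$th block.

\emph{Step 2: A likely event.}
Put $\zeta=X^\top\varepsilon/n$, and let $\mathcal G$ be the event on which
\begin{itemize}
\item[(a)] $\|Xu\|_2^2/n\le2\|u\|_\Sigma^2$ and $|\zeta^\top u|\le4r\|u\|_\Sigma$ for all $u$;
\item[(b)] $|\zeta_k^\top P_kf_{i_k}|\le\delta$ and $|\zeta_k^\top P_kf_{i_k'}|\le\delta$ for $k=1,2$;
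\item[(c)] $\|P_1\zeta_1\|_1\ge r\sqrt m/3$.
\end{itemize}
Its probability tends to one, uniformly over configurations.
Indeed, $\Sigma$ has rank at most $2m+1=o(n)$, so the first part of (a) is the usual bound on the largest singular value of a Gaussian matrix.
Moreover, $\zeta=(\|\varepsilon\|_2/n)Z$ with $Z\sim\mathcal N(0,\Sigma)$, and $\|\varepsilon\|_2/\sqrt n\to1$ in probability.
The second part of (a) follows from $\chi^2$ concentration, and (b) follows from \eqref{eq:P} and $\delta\sqrt n\to\infty$.
By \eqref{eq:P}, $P_1Z_1$ has covariance at most $I$ and coordinate variances at least $3/8$.
Its $\ell_1$ norm thus has mean at least $0.48m$ and, by the Gaussian Poincar\'e inequality, variance at most $m$.
This proves (c).

It suffices to find a configuration for which, on $\mathcal G$, every point of $\mathcal P_\Psi$ is farther than $\delta$ from $\beta^*$ in $\|\cdot\|_\Sigma$.
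Suppose that there is none.
For each configuration, fix a data set in $\mathcal G$ and a point $\beta\in\mathcal P_\Psi$ with $\|\beta-\beta^*\|_\Sigma\le\delta$.
Consider the configuration with the largest $\Psi(\beta)$, and put
\begin{align*}
h=\beta-\beta^*,\qquad g=X^\top(y-X\beta)/n=\zeta-X^\top Xh/n.
\end{align*}
The point $\beta$ minimizes the squared loss over the convex set $\{\Psi\le\Psi(\beta)\}$.
Hence the point $\beta'$ fixed for any other configuration satisfies
\begin{align}
\label{eq:vi}
g^\top(\beta'-\beta)\le0.
\end{align}

\emph{Step 3: The next configuration.}
Use the indices $i_1',i_2'$.
Let $v_1'$ be the normalization of $f_{i_1'}+\varphi w/\sqrt m$, where $w$ is a sign vector of $P_1\zeta_1$, and let $v_2'=f_{i_2'}$.
If $i_k'=0$, put $R_k'=r$.
Otherwise $\|v_k'-v_k\|_2\le5\varphi$, so $c_k:=v_k^\top v_k'\in[1-13\varphi^2,1]$.
Let $\epsilon_k\in\{-1,1\}$ be a sign of $g_k^\top v_k$, and choose an integer multiple $R_k'$ of $\delta$ with
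\begin{align}
\label{eq:radius}
3\delta\le\epsilon_k(c_kR_k'-R_k)\le4\delta.
\end{align}
Then $|R_k'-R_k|\le2(4\delta+20\varphi^2r)\le48r/(HM)\le r/(4M)$.
Thus the new states form a configuration.
Denote its parameters by $\beta^{*\prime}$ and $\Sigma'$, and its fixed point of the path by $\beta'=\beta^{*\prime}+h'$.
Put $d=\beta'-\beta$.

\emph{Step 4: The contradiction.}
By \eqref{eq:P}, $\|h_k\|_2$ and $\|h_k'\|_2$ are at most $\sqrt2\delta$.
Hence \eqref{eq:radius} gives
\begin{align*}
g^\top(I-P)d=\sum_{k:\,i_k'\ne0}(g_k^\top v_k)\left\{c_kR_k'-R_k+v_k^\top(h_k'-h_k)\right\}\ge0.
\end{align*}
The third blocks of $\Sigma$ and $\Sigma'$ agree, so \eqref{eq:P} also gives $\|Ph'\|_\Sigma^2\le2\|h'\|_{\Sigma'}^2$.
Therefore $\|P(h'-h)\|_\Sigma\le3\delta$ and $\|Pd\|_\Sigma\le3\sqrt2r+3\delta\le5r$.
By (a),
\begin{align*}
g^\top Pd=\zeta^\top P(\beta^{*\prime}-\beta^*)+\zeta^\top P(h'-h)-\frac1n(Xh)^\top XPd\ge\zeta^\top P(\beta^{*\prime}-\beta^*)-22r\delta.
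\end{align*}
We have $P_kv_k=0$ unless $i_k=2M-1$, in which case $v_k=f_{i_k}$.
Thus (b) bounds each of $|\zeta^\top P\beta^*|$ and $|R_2'\zeta_2^\top P_2v_2'|$ by $3r\delta/2$.
Note that $\delta=\varphi r/(H(\ell-2))\le\varphi r/400$ for $\ell\ge4$.
For the remaining term, (b) and (c) give
\begin{align*}
R_1'\zeta_1^\top P_1v_1'
=R_1'\,\frac{\zeta_1^\top P_1f_{i_1'}+\varphi\|P_1\zeta_1\|_1/\sqrt m}{\|f_{i_1'}+\varphi w/\sqrt m\|_2}
\ge\frac r4\left(\frac{\varphi r}3-\delta\right).
\end{align*}
Altogether, $g^\top d\ge\varphi r^2/12-26r\delta>0$, which contradicts \eqref{eq:vi}.
\end{proof}

\section{Proofs of Theorem \ref{t:group} and Proposition \ref{p:enet}}

\begin{proof}[Proof of Theorem \ref{t:group}]
Given cutoffs $\theta_g$, let $b$ have blocks $\Delta_{G_g}-\Delta_g^{<\theta_g}$.
Then $s_\Sigma(b)\le\sum_gm_g/\theta_g$, and part i follows from Corollary \ref{c:rate}.

For part ii, the indicator of a group with common correlation $r_g\ge r$ is an eigenvector with eigenvalue $1+(m_g-1)r_g\ge rm_g$.
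Hence $s_\Sigma(\Delta)\le s/r$ by \eqref{eq:eigen}, which gives the prediction bound.
Put $h=\hb-\beta^*$.
Since $\Delta$ is constant on every group, the left side of the last inequality equals $\sum_gm_g^{-1}\sum_{j,k\in G_g}|h_j-h_k|$.
This is at most $2\|h\|_1\le26L\mu s/r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:enet}]
Put $\zeta=X^\top\varepsilon/n$, and form $\lfloor m/2\rfloor$ disjoint pairs $(j,k)$ among the first $m$ indices.
Given $\varepsilon$, the differences $\zeta_j-\zeta_k$ are i.i.d.\ $\mathcal N(0,\|\varepsilon\|_2^2/n^2)$.
A standard normal variable exceeds one in absolute value with probability greater than $0.3$.
Hence, with probability tending to one, at least $m/8$ pairs satisfy $|\zeta_j-\zeta_k|\ge n^{-1/2}$.
Also with probability tending to one, $|\zeta_p|\le1/8$ and $\|Xu\|_2^2/n\le2\|u\|_\Sigma^2$ for all $u$.

On these events, suppose that a minimizer $\beta=\beta^*+h$ has $\|h\|_\Sigma\le\delta:=1/(20\sqrt m)$.
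Since $\Sigma\succeq I/2$, we have $\|h\|_2\le\sqrt2\delta$.
With $\lambda_2=2\lambda(1-\rho)$, the optimality condition is
\begin{align*}
\zeta-X^\top Xh/n=\lambda\rho\,\xi+\lambda_2\beta,
\end{align*}
where $\xi$ is a subgradient of $\|\cdot\|_1$ at $\beta$.
For large $n$, we have $\beta_p\ge1/4$, and the last entry of the left side is at most $1/8+2\delta\le1/4$.
Thus $\lambda_2\le1$.

At most $2\delta^2(2m)^2=m/50$ of the first $m$ entries of $\beta$ are non-positive.
Hence $K\ge m/16$ of the pairs above have $\beta_j,\beta_k>0$.
Let $u$ be the sum of $\operatorname{sgn}(\zeta_j-\zeta_k)(e_j-e_k)$ over these pairs.
Then $u^\top\xi=u^\top\beta^*=0$, $\|u\|_\Sigma^2=K$ and $\|u\|_2^2=2K$.
Consequently,
\begin{align*}
\frac K{\sqrt n}\le u^\top\zeta=\frac1n(Xu)^\top Xh+\lambda_2u^\top h\le4\sqrt K\delta.
\end{align*}
This gives $\delta\ge\sqrt{m/n}/16\ge1/(16\sqrt m)$, a contradiction.
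\end{proof}

\end{document}
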